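\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\A}{{\mathbf A}}
\newcommand{\B}{{\mathbf B}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\bfG}{{\mathbf G}}
\newcommand{\bfI}{{\mathbf I}}
\newcommand{\bfP}{{\mathbf P}}
\newcommand{\bfx}{{\mathbf x}}
\newcommand{\bfu}{{\mathbf u}}
\newcommand{\bfg}{{\mathbf g}}
\newcommand{\bfc}{{\mathbf c}}
\newcommand{\bfb}{{\mathbf b}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vep}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
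\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Log-correlated extremes of random simplices]{Log-correlated extremes for the volumes of random simplices from elliptical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nested simplices spanned by the origin and the first $k$ of $n$ independent elliptical random vectors in $\R^n$ are studied, assuming that the logarithm of the radius has variance $O(1/n)$. For an arbitrary invertible scatter matrix, their centred logarithmic volumes are compared with a log-correlated Gaussian field whose local cut-off is an explicit function of the spectrum. At each fixed positive temperature and for all weights, the two expected free energies differ by at most a constant that depends neither on the dimension nor on the matrix. If the cut-off is of order $p/N$ throughout $p/2\le k\le p$, the largest centred logarithmic volume in this range is $\log N-\frac34\log\log N$, up to an error bounded in $L^1$. This Fyodorov--Hiary--Keating law covers exponentially and stretched exponentially decaying spectra, as well as the leading principal minors of a Gaussian matrix.
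\end{abstract}

\maketitle

\section{Introduction}

The logarithmic volume of a random simplex of growing dimension is a basic statistic of high-dimensional stochastic geometry. Its asymptotic normality was proved for Gaussian and beta-type vertices in \cite{GKT}, and for product measures and radial measures on $\ell_q$-balls in \cite{ABGK}. General rotationally invariant laws were treated in \cite{HJP}. Gusakova, Heiny and Th\"ale \cite{GHT} brought anisotropy into the subject by considering elliptical vectors
$$
\bfx=R\A\bfu ,
$$
where $\A$ is an invertible $n\times n$ matrix, $\bfu$ is uniform on $\mathbb S^{n-1}$ and the radius $R$ is independent of $\bfu$. Their central limit theorem requires $\A\A^\top$ to be close to a multiple of the identity and to have a bounded condition number. Shan and Li \cite{SL} removed the first requirement. The second one is singled out in \cite{GHT} as the principal limitation of the result.

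In this paper we show that a new structure appears once the condition number is allowed to be large. For independent copies $\bfx_1,\ldots,\bfx_n$ of $\bfx$ put $\X_k=(\bfx_1,\ldots,\bfx_k)^\top$, and let $\Delta\X_k$ be the convex hull of $\mathbf 0,\bfx_1,\ldots,\bfx_k$, so that
\begin{equation}\label{eq:vol}
\Vol_k(\Delta\X_k)=\frac1{k!}\sqrt{\det(\X_k\X_k^\top)} .
\end{equation}
The method of perpendiculars used in \cite{GHT} builds a simplex through the chain $\Delta\X_1\subset\Delta\X_2\subset\cdots$. We study the fluctuations along this whole chain. For $\A=\bfI_n$ the logarithmic volumes have independent increments, and their limit theory is that of a random walk, see Rouault \cite{Rou}. For a widely spread spectrum they turn out to behave like a log-correlated field.

The maxima of such fields have been a major topic in random matrix theory since Fyodorov, Hiary and Keating \cite{FHK} predicted the value $\log N-\frac34\log\log N+O_\P(1)$ for the logarithm of the largest modulus, on the unit circle, of the characteristic polynomial of a Haar unitary matrix of size $N$. The three terms were confirmed successively in \cite{ABB,PZ,CMN}. To our knowledge, no law of this kind was known for random simplices. We prove the following.
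\begin{itemize}
\item[(i)] Theorem \ref{thm:main} holds for \emph{every} invertible $\A$, provided that $\Var(\log R)=O(1/n)$. It shows that the expected free energies of the centred logarithmic volumes are, up to a bounded error, those of a Gaussian field with covariance
$$
\frac12\log\frac{1+\max(k,k')}{|k-k'|+\ell_k+\ell_{k'}}+O(1).
$$
The matrix enters only through explicit numbers $\ell_k$.
\item[(ii)] If in addition $\ell_k$ is of order $p/N$ for $p/2\le k\le p$, Theorem \ref{thm:max} identifies the maximum over this range as $\log N-\frac34\log\log N$, with an error bounded in $L^1$. Corollary \ref{cor} gives examples. In particular, if $\bfG_k$ is the upper left $k\times k$ corner of a real standard Gaussian matrix, then
$$
\max_{k\le n}\frac{|\det\bfG_k|}{\sqrt{(k-1)!}}=\frac{n}{(\log n)^{3/4}}\,e^{O_\P(1)} .
$$
\end{itemize}

Section \ref{sec:results} states the results and derives those on the maximum from Theorem \ref{thm:main}. That theorem is proved in Section \ref{sec:proof}. Two appendices contain a local estimate and some general inequalities.

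\section{Limit theorems for the volumes of nested elliptical simplices}\label{sec:results}

Let $\bfx_i=R_i\A\bfu_i$, $1\le i\le n$, be as above, and let $\lambda_1\ge\cdots\ge\lambda_n>0$ be the eigenvalues of $\A^\top\A$. We set $S_0=0$ and
$$
S_k:=\log\Vol_k(\Delta\X_k)-\E\log\Vol_k(\Delta\X_k),\qquad 1\le k\le n .
$$
Throughout, $K\ge1$ is a fixed constant and the radius is subject to the following assumption.
\begin{itemize}
\item[(A)] $R>0$ almost surely, and $n\Var(\log R)\le K$.
\end{itemize}
For an absolute $K$ this includes $R=1$, all non-degenerate centred Gaussian laws and the uniform distribution in an ellipsoid. For any other positive radius, the results apply once $\sum_{i\le k}\log R_i$ has been subtracted from the logarithmic volume.

\subsection{Comparison with a log-correlated Gaussian field}

For $1\le k\le n-1$ we define the \emph{resolution} of the spectrum at $k$ by
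\begin{equation}\label{eq:ell}
\ell_k:=1+\sum_{j=1}^n\frac{t\lambda_j}{(1+t\lambda_j)^2},\qquad\text{where $t>0$ solves}\quad\sum_{j=1}^n\frac{t\lambda_j}{1+t\lambda_j}=k ,
\end{equation}
and we put $\ell_0=\ell_n=1$. For a regular spectrum, $\ell_k$ is roughly the number of eigenvalues within a factor two of $\lambda_k$. As $x(1-x)$ is $1$-Lipschitz on $[0,1]$,
\begin{equation}\label{eq:lip}
|\ell_k-\ell_{k'}|\le|k-k'|,\qquad 1\le\ell_k\le1+\min(k,n-k).
\end{equation}
A \emph{cell} is a non-empty interval of integers $J\subset\{0,\ldots,n\}$ with $\max J-\min J\le\ell_{\min J}/200$. Every singleton is a cell. For $\beta>0$ and a finite family $y=(y_u)$ of real numbers, the free energy is
$$
F_\beta(y):=\frac1\beta\log\sum_ue^{\beta y_u}.
$$
We compare $(S_k)$ with a centred Gaussian vector $(Z_0,\ldots,Z_n)$ such that
\begin{equation}\label{eq:cov}
\Big|\Cov(Z_k,Z_{k'})-\frac12\log\frac{1+\max(k,k')}{|k-k'|+\ell_k+\ell_{k'}}\Big|\le K,\qquad 0\le k,k'\le n .
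\end{equation}
Such a vector exists for every $\A$ as soon as $K$ exceeds an absolute constant, see Section \ref{sec:end}.

\begin{theorem}\label{thm:main}
For every $\beta>0$ there is a constant $C=C(\beta,K)$ with the following property. Let $n\ge1$, let $\A$ be any invertible $n\times n$ matrix, and assume {\rm(A)} and \eqref{eq:cov}. Then, for every non-empty family $\mathcal J$ of cells and all real weights $(w_J)_{J\in\mathcal J}$,
\begin{equation}\label{eq:main}
\Big|\E F_\beta\Big(\big(w_J+\max_{k\in J}S_k\big)_{J\in\mathcal J}\Big)-\E F_\beta\Big(\big(w_J+Z_{\min J}\big)_{J\in\mathcal J}\Big)\Big|\le C .
\end{equation}
Moreover, with $e_k$ the $k$-th elementary symmetric polynomial, $\bfg$ a standard Gaussian vector in $\R^n$ and an absolute implied constant,
\begin{equation}\label{eq:mean}
\E\log\Vol_k(\Delta\X_k)=\frac12\log\frac{\ell_k\,e_k(\lambda_1,\ldots,\lambda_n)}{k\cdot k!}+k\big(\E\log R-\E\log|\bfg|\big)+O(1),\quad 1\le k\le n.
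\end{equation}
\end{theorem}

\begin{remark}\rm
\begin{enumerate}
\item[(1)] If the condition number is bounded and $k\le\gamma n$ with $\gamma<1$, as in \cite{GHT,SL}, then $\ell_k$ is of order $k$ and the kernel in \eqref{eq:cov} is bounded. This is why the logarithmic correlations cannot be seen in that setting.
\item[(2)] For arbitrary $\A$ one may replace both free energies in \eqref{eq:main} by maxima, at the price of adding $\beta^{-1}\log|\mathcal J|$ to the error. Theorem \ref{thm:max} removes this loss for regular spectra.
\item[(3)] For a convex body $\Sigma_k\subset\R^k$, the random body $\X_k^\top\Sigma_k$ considered in \cite{GHT} has volume $k!\Vol_k(\Sigma_k)\Vol_k(\Delta\X_k)$. Its centred logarithmic volume is again $S_k$, so our results on $(S_k)$ cover random parallelotopes, cross-polytopes and ellipsoids as well.
\end{enumerate}
\end{remark}

The proof starts by replacing the product of perpendiculars with the martingale of conditional second moments of the volume. These are given by elementary symmetric polynomials, as in volume sampling \cite{DR}. Each factor of the martingale is a Gaussian quadratic form whose coefficients are the inclusion probabilities of H\'ajek's rejective sampling \cite{Haj}. The factors are then exchanged for log-normal ones inside the free energy, following Chatterjee's use of the Lindeberg method \cite{Cha1}. The difficulty is that the coefficients are random and have to be controlled at the atypical indices that dominate the free energy. For this purpose we add to each coordinate a potential whose drift pays for the errors of that coordinate.

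\subsection{The maximum of the logarithmic volumes}

Let $2\le p\le n$ be an integer, and let $p_0\in[1,p/2]$, $N\ge3$ and $\delta>0$ be real. Our regularity assumption on the spectrum is the following.
\begin{itemize}
\item[(B)] $k/\ell_k\le KN(k/p)^\delta$ for $p_0\le k\le p$, and $k/\ell_k\ge N/K$ for $p/2\le k\le p$.
\end{itemize}
For $p_0=p/2$ this only says that $\ell_k$ is of order $p/N$ on $[p/2,p]$. We write
$$
m_N:=\log N-\tfrac34\log\log N .
$$

\begin{theorem}\label{thm:max}
Under assumptions {\rm(A)} and {\rm(B)},
$$
\E\Big|\max_{p_0\le k\le p}S_k-m_N\Big|\le C(K,\delta).
$$
\end{theorem}

\begin{proof}
We use two results on Gaussian extremes.

First, let $W^{(h)}$ be the family of the $2^h$ positions in generation $h$ of a binary branching random walk with $N(0,\frac12\log2)$ steps, and put $\mu_h=h\log2-\frac34\log(h+1)$. By \cite{AR},
\begin{equation}\label{eq:brw}
\P\big(\max W^{(h)}>\mu_h+y\big)\le Ce^{-cy},\qquad h\ge0,\ y\ge0 .
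\end{equation}
Second, if $N'\ge3$ and a centred Gaussian vector $(G_i)_{i\le N'}$ has covariances within $K'$ of $\frac12\log(N'/(1+|i-i'|))$, then by \cite[Theorem 1.2]{DRZ}
\begin{equation}\label{eq:drz}
\big|\E\max_iG_i-m_{N'}\big|\le C(K').
\end{equation}

\emph{Step 1: the free energy of the branching random walk.} A fixed line of descent of length $j\ge1$ gains at least $3j$ with probability at least $e^{-C_0j}$. Suppose that at least $e^{C_0j}$ particles of generation $h$ lie above $\mu_h+y-j$. Then, with conditional probability at least $1-1/e$, some particle of generation $h+j$ lies above $\mu_h+y+2j\ge\mu_{h+j}+y+j$. By \eqref{eq:brw}, the supposed event thus has probability at most $Ce^{-c(y+j)}$. If it occurs for no $j$, and no particle exceeds $\mu_h+y$, then
$$
e^{\beta(F_\beta(W^{(h)})-\mu_h-y)}\le\sum_{j\ge1}e^{C_0j-\beta(j-1)} .
$$
We fix $\beta=C_0+1$ and conclude that
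\begin{equation}\label{eq:brwF}
\P\big(F_\beta(W^{(h)})>\mu_h+y\big)\le Ce^{-cy},\qquad h\ge0,\ y\ge0 .
\end{equation}

\emph{Step 2: the upper bound.} Consider those $s\ge0$ for which the set $I_s$ of integers in $[p_0,p]\cap(2^{-s-1}p,2^{-s}p]$ is non-empty, and put $N_s=2^{-\delta s}N$. By (B) and \eqref{eq:lip}, $KN_s\ge1/2$, and on $I_s$ we have
$$
\ell_k\ge l_s:=\max\{1,2^{-s-1}p/(KN_s)\}.
$$
Cut $I_s$ into consecutive cells of $\lceil l_s/200\rceil$ integers, the last one possibly shorter. There are at most $1+400KN_s$ of them. Let $2^{h_s}$ be the least power of two not below this bound, so that $2^{h_s}\asymp N_s$. Assign the cells of $I_s$, from left to right, to the particles of $W^{(h_s)}$ in lexicographic order, using independent walks for different $s$. All these cells get weight $0$. We add the cell $\{0\}$ with weight $m_N$ and assign the constant $0$ to it.

If $k,k'$ are the left endpoints of the $i$-th and $i'$-th cell of $I_s$, then \eqref{eq:cov} and \eqref{eq:lip} give
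$$
\Var(Z_k-Z_{k'})\le\frac12\log\frac{(|k-k'|+\ell_k+\ell_{k'})^2}{\ell_k\ell_{k'}}+C\le\log(1+|i-i'|)+C .
$$
The difference of the two assigned particles has variance at least $\log(1+|i-i'|)$. For all other pairs we use that $\Var Z_k\le\frac12\log N_s+C$ on $I_s$ and that the covariances in \eqref{eq:cov} are bounded below. Hence Lemma \ref{lem:SF} applies. Together with Theorem \ref{thm:main} and the subadditivity of $\log(1+x)$, it yields
\begin{equation}\label{eq:upper}
\E F_\beta\Big(\big(w_J+\max_JS\big)_J\Big)\le m_N+C+\frac1\beta\sum_s\E\log\Big(1+e^{\beta(F_\beta(W^{(h_s)})-m_N)}\Big).
\end{equation}
As $\mu_{h+1}-\mu_h\ge\frac14\log2$, we have $\mu_{h_s}\le m_N+C-c\delta s$. So the sum is bounded by \eqref{eq:brwF}. For $S^*=\max_{p_0\le k\le p}S_k$ we obtain $\E(S^*-m_N)_+\le C$.

\emph{Step 3: the lower bound.} Now use only the cells of $I_0$, and put $Y=(\max_JS)_J$. By (B), their number $N'$ is of order $N$, and $\ell_k\asymp l_0\asymp p/N$ on $I_0$. Thus \eqref{eq:drz} gives $\E\max_JZ_{\min J}\ge m_N-C$, a bound which is trivial if $N'<3$. Theorem \ref{thm:main} implies $\E F_{2\beta}(Y)\ge m_N-C$, while $\E F_\beta(Y)\le m_N+C$ by \eqref{eq:upper}. From $\sum_Je^{2\beta Y_J}\le e^{\beta S^*}\sum_Je^{\beta Y_J}$ we get
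$$
\E S^*\ge2\E F_{2\beta}(Y)-\E F_\beta(Y)\ge m_N-C .
$$
Combined with Step 2, this proves the theorem.
\end{proof}

\begin{corollary}\label{cor}
Let $n\ge4$, and assume {\rm(A)} in {\rm(i)--(iii)}. In the following, $O(1)$ is a random variable whose $L^1$-norm is bounded in terms of $K$, $\vartheta$ and $\varrho$ only.
\begin{enumerate}
\item[(i)] If $\lambda_j=\exp(-j^\vartheta)$ with $0<\vartheta\le1$, and $3\le p\le n/2$, then
$$\max_{1\le k\le p}S_k=\vartheta\log p-\tfrac34\log\log p+O(1).$$
\item[(ii)] If $\lambda_{j+1}\le\varrho\lambda_j$ for all $j$ and some $\varrho<1$, then $\max_{1\le k\le n}S_k=m_n+O(1)$.
\item[(iii)] If $(\lambda_j)$ is a geometric progression with $\lambda_1/\lambda_n=e^N$, $3\le N\le n$, and $p=\lfloor n/2\rfloor$, then $\max_{p/2\le k\le p}S_k=m_N+O(1)$.
\item[(iv)] The upper left corners $\bfG_k$ of a matrix with independent $N(0,1)$ entries satisfy
$$\max_{1\le k\le n}\log\frac{|\det\bfG_k|}{\sqrt{(k-1)!}}=m_n+O(1).$$
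\end{enumerate}
\end{corollary}

\begin{proof}
Write $t=e^x$ in \eqref{eq:ell}. The $j$-th summand of $\ell_k-1$ is of order $\exp(-|x+\log\lambda_j|)$. The same quantity bounds the distance of $t\lambda_j/(1+t\lambda_j)$ from the indicator of $t\lambda_j\ge1$.

In (i), an interval $[y,y+1]\subset[0,n^\vartheta]$ contains $\asymp(1+y)^{1/\vartheta-1}$ of the numbers $j^\vartheta$. For $1\le x\le n^\vartheta$, the first sum in \eqref{eq:ell} is therefore of order $x^{1/\vartheta-1}$ and the second is $x^{1/\vartheta}+O(x^{1/\vartheta-1})$. Hence $\ell_k\asymp k^{1-\vartheta}$ for $k\le n/2$, bounded $k$ being covered by \eqref{eq:lip}. So (B) holds with $N=3p^\vartheta$, $p_0=1$ and $\delta=\vartheta$, after enlarging $K$.

In (ii), the $\ell_k$ are bounded, and we take $N=p=n$ and $p_0=\delta=1$.

In (iii), the numbers $-\log\lambda_j$ have spacing $N/(n-1)$. For $p/2\le k\le p$, the ratio $k/n$ is bounded away from $0$ and $1$, so $x$ lies at a bounded distance from their range. Thus $\ell_k\asymp n/N$.

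For (iv), apply (ii) to Gaussian vertices with $\A=\diag(\vep,\ldots,\vep^n)$, $\vep\le1/2$. By \eqref{eq:mean}, $S_k$ differs by at most an absolute constant from
$$
\frac12\log\frac{\det(\X_k\X_k^\top)}{(k-1)!\,e_k(\lambda_1,\ldots,\lambda_n)} .
$$
By the Cauchy--Binet formula, this tends to $\log(|\det\bfG_k|/\sqrt{(k-1)!})$ as $\vep\to0$. Fatou's lemma completes the proof.
\end{proof}

Theorem \ref{thm:max} gives tightness of the centred maximum. Its convergence in distribution is not addressed here.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Some notation}

Constants $C,c$ may change from line to line and never depend on $n$, $\A$, the cells or the weights. We write $|\cdot|_q$ for norms of vectors, $\|\cdot\|_q$ for norms of random variables, and $F=F_1$.

Let $\B$ be positive semidefinite of rank $m$, with positive eigenvalues $b_1,\ldots,b_m$. We denote their elementary symmetric polynomials by $e_d=e_d(\B)$, and by $e_d^{(j)}$ if $b_j$ is omitted. Set $\pi_0=0$ and, for $1\le d\le m$,
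$$
\pi_d(j)=\frac{b_je^{(j)}_{d-1}}{e_d},\qquad\bfc_d=\frac{\pi_d}d,\qquad V_d=\sum_j\pi_d(j)(1-\pi_d(j)),\qquad t_d=\frac{e_{d-1}}{e_d}.
$$
Then $0\le\pi_d(j)\le1$ and $\sum_j\pi_d(j)=d$, so that $V_d\le\min(d,m-d)$. For $t>0$ put
$$
\theta_j(t)=\frac{tb_j}{1+tb_j},\qquad\nu(t)=\sum_j\theta_j(t),\qquad v(t)=t\nu'(t)=\sum_j\theta_j(t)(1-\theta_j(t)).
$$
Finally, for $1\le s\le\min(d,m-d)$ let
\begin{equation}\label{eq:Gamma}
\Gamma_s(\B,d):=\log\frac{e_d^2}{e_{d-s}e_{d+s}}=\sum_{l=1}^s\log\frac{t_{d+l}}{t_{d+1-l}} .
\end{equation}

\begin{lemma}\label{lem:sym}
The following statements hold whenever the indices are admissible.
\begin{enumerate}
\item[(a)] $\pi_{d-1}(j)\le\theta_j(t_d)\le\pi_d(j)$. In particular, $(t_d)$ is non-decreasing and $d-1\le\nu(t_d)\le d$.
\item[(b)] $|V_d-v(t)|\le|\nu(t)-d|+2$, and
$$
\frac{s(s-1)}{V_d+s+2}\le\Gamma_s(\B,d)\le\frac{s(s+1)}{(V_d-s-2)_+} .
$$
\item[(c)] $\displaystyle\bfc_d^\top\bfc_{d'}=\frac1{\max(d,d')}-\frac{\rho_{d,d'}}{dd'}$ with $0\le\rho_{d,d'}\le\min(V_d,V_{d'})$.
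\item[(d)] For $h\ge1$, the vector $\bfc=\bfc_{d+h}-\bfc_d$ satisfies
$$
|\bfc|_1\le\frac{2h}{d+h},\qquad|\bfc|_2^2\le\frac{2h}{d^2},\qquad|\bfc^\top\bfc_{d'}|\le\frac{2h}{d^2}+\frac{\sqrt{hV_{d'}}}{dd'} .
$$
Furthermore, $\big||\bfc_{d+h}|_2^2-|\bfc_d|_2^2\big|\le4h/d^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $f_d=e_d^{(j)}$. The odds $\pi_d(j)/(1-\pi_d(j))$ equal $b_jf_{d-1}/f_d$, and they increase with $d$ by Newton's inequalities. The odds of $\theta_j(t_d)$ are
$$
b_j\,\frac{f_{d-1}+b_jf_{d-2}}{f_d+b_jf_{d-1}},
$$
which is a mediant of those of $\pi_{d-1}(j)$ and $\pi_d(j)$.

(b) By (a), $|V_d-v(t_d)|\le d-\nu(t_d)\le1$. Since all $\theta_j$ are increasing, $|v(t)-v(t_d)|\le|\nu(t)-\nu(t_d)|$. This gives the first claim. On $[t_{d+1-l},t_{d+l}]$ with $l\le s$ we thus have $|v-V_d|\le s+2$. The integral of $v(t)\,dt/t$ over this interval is the increment of $\nu$, which lies in $[2l-2,2l]$. Insert the resulting bounds into \eqref{eq:Gamma}.

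(c) For $d\le d'$ one has $\rho_{d,d'}=\sum_j\pi_d(j)(1-\pi_{d'}(j))$, and $\pi_d\le\pi_{d'}$.

(d) The first bound follows from $(d+h)\bfc=(\pi_{d+h}-\pi_d)-h\bfc_d$. The second and the last one follow from it, because $\bfc_d$ and $\bfc_{d+h}$ have entries in $[0,1/d]$. In $\rho_{d,d'}=\min(d,d')-\pi_d^\top\pi_{d'}$, both terms increase by at most $h$ when $d$ is replaced by $d+h$. Hence
$$
|\rho_{d+h,d'}-\rho_{d,d'}|\le\min(h,V_{d'})\le\sqrt{hV_{d'}} .
$$
The third bound now follows from (c) and $V_{d'}\le d'$.
\end{proof}

\subsection{Opening: A martingale product for the volume}

We first take Gaussian vertices $\A\bfg_1,\ldots,\A\bfg_n$, with independent standard Gaussian vectors $\bfg_i$. Let $\F_i=\sigma(\bfg_1,\ldots,\bfg_i)$. Let $D_i$ be the Gram determinant of the first $i$ vertices, with $D_0=1$, and let $\bfP_i$ be the projection onto the orthogonal complement of their span. The matrix $\B_i=\A^\top\bfP_i\A$ has rank $n-i$ almost surely. With $\bfg=\bfg_{i+1}$,
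\begin{equation}\label{eq:rec}
D_{i+1}=D_i\,\bfg^\top\B_i\bfg,\qquad\B_{i+1}=\B_i-\frac{\B_i\bfg\bfg^\top\B_i}{\bfg^\top\B_i\bfg} .
\end{equation}
By Lemma \ref{lem:sym}(b), $\ell_k-3\le V_k(\B_0)\le\ell_k+1$. For $0\le i\le k\le n$ define
\begin{equation}\label{eq:M}
M_{i,k}:=\frac{D_i\,(k-i)!\,e_{k-i}(\B_i)}{k!\,e_k(\B_0)},\qquad M_k:=M_{k,k}=\frac{D_k}{k!\,e_k(\B_0)} .
\end{equation}
Note that $M_{0,k}=1$.

Given $\F_i$, the coordinates $\gamma_j$ of $\bfg_{i+1}$ in a measurably chosen eigenbasis of $\B_i$ are independent standard normal variables. We write $\eta_i(\bfc)=\sum_jc(j)(\gamma_j^2-1)$. The matrix determinant lemma and \eqref{eq:rec} give
$$
\bfg^\top\B_i\bfg\,\det(\bfI+t\B_{i+1})=\det(\bfI+t\B_i)\sum_j\frac{b_j\gamma_j^2}{1+tb_j} .
$$
Comparing the coefficients of $t^{k-i-1}$, we find
\begin{equation}\label{eq:prod}
\log\frac{M_{i+1,k}}{M_{i,k}}=\xi_{i,k-i},\qquad\text{where}\quad\xi_{i,d}:=\log\big(1+\eta_i(\bfc_d(\B_i))\big).
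\end{equation}

The Gaussian substitute for $\xi_{i,d}$ is
$$
\zeta_{i,d}:=-\frac1d+\frac{\sqrt2}d\sum_{j=1}^dG_{i,j},
$$
where the $G_{i,j}$ are independent standard normal variables, independent of $\F_n$. Let $d_0$ be a large integer, to be chosen in terms of $\beta$, and put
$$
L_k=\min\big\{k,\max(d_0,\lfloor\ell_k/10\rfloor)\big\},\qquad\tau_k=k-L_k,\qquad\wt Z_k=\sum_{0\le i<\tau_k}\zeta_{i,k-i}.
$$
Then $L_k+1\asymp\ell_k$. If $L_k>d_0$, then $L_k=\lfloor\ell_k/10\rfloor$, and otherwise $\ell_k\le10(d_0+1)$. The core of the proof is the following comparison.

\begin{proposition}\label{prop}
For every $\beta>0$ there are $d_0$ and $C$ such that, for all $n$, $\A$, $\mathcal J$ and $(w_J)$,
\begin{align}
\E F\Big(\big(w_J+\beta\max_{k\in J}\log M_k\big)_J\Big)&\le\E F\Big(\big(w_J+\beta\wt Z_{\min J}\big)_J\Big)+C,\label{eq:up}\\
\E F\Big(\big(w_J+\beta\log M_{\min J}\big)_J\Big)&\ge\E F\Big(\big(w_J+\beta\wt Z_{\min J}\big)_J\Big)-C.\label{eq:low}
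\end{align}
\end{proposition}

When a cell $J$ is understood, we write $k=\min J$, $\ell=\ell_k$, $L=L_k$, $\tau=\tau_k$ and, at time $i$, $d=k-i$. The cell is in its \emph{first phase} if $i<\tau$, and in its \emph{final phase} if $\tau\le i<\max J$. In the first phase, $d>d_0$ and $d\ge\ell/10$.

Chaining reduces the maximum over a cell to linear functionals. Let $2^q$ be the least power of two with $2^q\ge|J|$. A \emph{tag} of $J$ of level $r\in\{1,\ldots,q\}$ is a pair $u=(k_1,k_2)$ of elements of $J$ such that $k_2-k_1=2^{q-r}$ and $2^{q-r+1}$ divides $k_1-k$. For $f\colon J\to\R$ put
$$
f[u]:=f(k)+a_r\big(f(k_2)-f(k_1)\big),\qquad a_r:=6\cdot2^{r/4}.
$$
We add the trivial tag $(k,k)$ of level $0$. There are at most $2^{r-1}$ tags of level $r\ge1$, and
\begin{equation}\label{eq:tags}
\sum_ue^{-2r(u)}\le2,\qquad a_r\le C\ell^{1/4},\qquad a_r^2(k_2-k_1)\le C\ell .
\end{equation}
Moreover, with an absolute constant $C$,
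\begin{equation}\label{eq:chain}
e^{\max_Jf}\le C\sum_ue^{f[u]-2r(u)} .
\end{equation}
Indeed, let $x=\max_u(f[u]-2r(u))-f(k)\ge0$. Along a tag of level $r$, the function $f$ increases by at most $(x+2r)/a_r$. By binary expansion, every point of $J$ is reached from $k$ through at most one tag of each level. Since $\sum_{r\ge1}1/a_r\le1$, we get $\max_Jf\le f(k)+x+C$.

\subsection{Properties of the potential and of the increments}

Fix a cell and a time $i\le\tau$. Let $\mathcal D_i$ be the set of all $s\in\{1,2,4,\ldots\}$ with $s\le\min(d/2,n-k)$. The \emph{potential} of the cell is
$$
\Psi_i:=\Big(1+\sum_{s\in\mathcal D_i}\frac{Q_{i,s}^2}s\Big)^{1/2},\qquad Q_{i,s}:=\log\frac{M_{i,k}^2}{M_{i,k-s}M_{i,k+s}} .
$$
Thus $\Psi_0=1$. The potential controls the relevant part of the spectrum of $\B_i$.

\begin{lemma}\label{lem:pot}
Let $d_0\ge40$.
\begin{enumerate}
\item[(a)] In the first phase, $V_d(\B_i)\le C(\ell+\Psi_i\sqrt d)$ with an absolute constant $C$.
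\item[(b)] If $L>d_0$ and $\Psi_\tau\le\sqrt L$, there are $t'\le t''\le e^{10}t'$ such that the function $\nu$ of $\B_\tau$ satisfies $\nu(t')\le0.9L$ and $\nu(t'')\ge1.1L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g_s(d)=\sum_{l=1}^s\log\frac{d+l}{d+1-l}$. This decreases in $d$, and it is at most $s\log3$ if $s\le d/2$. By \eqref{eq:M}, for $s\in\mathcal D_i$,
\begin{equation}\label{eq:curv}
\Gamma_s(\B_i,d)-\Gamma_s(\B_0,k)-Q_{i,s}=g_s(d)-g_s(k)\in[0,s\log3].
\end{equation}

(a) Let $s$ be the least power of two with $s\ge\max(\ell+3,100\Psi_i^2)$. If $s\notin\mathcal D_i$, then $V_d(\B_i)\le\min(d,n-k)<2s$. Otherwise Lemma \ref{lem:sym}(b) gives $\Gamma_s(\B_0,k)\ge(s-1)/2$, and $|Q_{i,s}|\le\Psi_i\sqrt s\le s/10$. So $\Gamma_s(\B_i,d)\ge s/4$, and Lemma \ref{lem:sym}(b) gives $V_d(\B_i)\le5s+6$. In both cases $V_d(\B_i)\le C(\ell+\Psi_i^2)$. It remains to use $V_d\le d$ and $\min(\Psi_i^2,d)\le\Psi_i\sqrt d$.

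(b) Let $s$ be the power of two in $(L/4,L/2]$. As $\ell\ge20s$, we have $s\in\mathcal D_\tau$ by \eqref{eq:lip}, and $\Gamma_s(\B_0,k)\le s$ by Lemma \ref{lem:sym}(b). Also $|Q_{\tau,s}|\le\sqrt{Ls}\le2s$. Hence $\Gamma_s(\B_\tau,L)\le5s$ by \eqref{eq:curv}. Take $t'=t_{L+1-s/2}(\B_\tau)$ and $t''=t_{L+s/2}(\B_\tau)$. The terms with $l\ge s/2$ in \eqref{eq:Gamma} show that $\log(t''/t')\le10$. The bounds on $\nu$ follow from Lemma \ref{lem:sym}(a), since $s/2-1\ge L/10$.
\end{proof}

Let $\kappa\ge1$ and $\kappa_d=\kappa(2-d^{-1/2})$. Let $\wt\Psi_{i+1}$ be defined like $\Psi_{i+1}$, but with summation over $\mathcal D_i$, so that $\wt\Psi_{i+1}\ge\Psi_{i+1}$. For a tag $u=(k_1,k_2)$ of level $r$ whose cell is in the first phase at time $i$, put
\begin{equation}\label{eq:alpha}
\alpha_u^\pm=\beta\Big(\xi_{i,d}+a_r(\xi_{i,k_2-i}-\xi_{i,k_1-i})\pm\kappa_{d-1}(\wt\Psi_{i+1}-\Psi_i)\Big),\qquad\zeta_u=\beta\zeta_{i,d}.
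\end{equation}
For the tags of all other cells we put $\alpha_u^\pm=\zeta_u=\vep_u=0$. Tags of different cells are regarded as different.

\begin{lemma}\label{lem:inc}
Let $d_0$ be large enough in terms of $\beta$ and $\kappa$. Conditionally on $\F_i$, and for either sign, $(\alpha_u^\pm)$ and $(\zeta_u)$ satisfy the hypotheses of Lemma \ref{lem:swap}{\rm(a)}, with
$$
\vep_u=C_\beta\Psi_id^{-3/2}+C_{\beta,\kappa}\big(\ell d^{-2}+d^{-5/4}\big)
$$
in the first phase. Moreover $\|\alpha_u^\pm\|_6\le C_{\beta,\kappa}d^{-1/2}$. The constants depend only on the indicated parameters.
\end{lemma}

\begin{proof}
All expectations are conditional on $\F_i$, and we suppress the index $i$.

\emph{The potential.} The increment of $Q_s$ is $2\xi_d-\xi_{d-s}-\xi_{d+s}$. By Lemmas \ref{lem:quad} and \ref{lem:sym}(d), its $L^6$-norm is at most $C\sqrt s/d$ and its mean is $O(sd^{-2}+d^{-3/2})$. The gradient and the Hessian of $z\mapsto(1+|z|_2^2)^{1/2}$ have norm at most one. Summing over the $O(\log d)$ elements of $\mathcal D_i$, we get
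$$
\|\wt\Psi_{i+1}-\Psi_i\|_6\le C\,\frac{\log d}d,\qquad|\E(\wt\Psi_{i+1}-\Psi_i)|\le Cd^{-3/2}.
$$

\emph{Exponential moments.} By the same Lipschitz bound and \eqref{eq:tags}, $|\alpha_u^\pm|$ is dominated by a combination of variables $|\xi_{d'}|$, $d'\ge d/2$, whose coefficients are non-negative and sum to at most $C_{\beta,\kappa}d^{1/4}$. Lemma \ref{lem:quad}(b) and Jensen's inequality give $\E e^{6|\alpha_u^\pm|}\le2$ for large $d_0$. The same bound clearly holds for $\zeta_u$.

\emph{Linearisation.} Put $\bfb_u=a_r(\bfc_{k_2-i}-\bfc_{k_1-i})$. By Lemma \ref{lem:sym}(d) and \eqref{eq:tags}, $|\bfb_u|_2^2\le C\ell/d^2\le C/d$. Lemma \ref{lem:quad}(c), Lemma \ref{lem:sym}(c),(d) and $a_r\le Cd^{1/4}$ show that
$$
\alpha_u^\pm=\beta\,\eta(\bfc_d+\bfb_u)+\omega_u,\qquad\|\omega_u\|_6\le C_{\beta,\kappa}d^{-3/4},
$$
$$
\Big|\E\omega_u+\frac\beta d\Big|\le C_\beta\frac{\ell+V_d}{d^2}+C_{\beta,\kappa}d^{-5/4}.
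$$
This proves the $L^6$-bound and estimates the difference of the means.

\emph{Covariances.} Let $u'$ be a second tag in the first phase, with parameters $d',\ell'$. By Lemma \ref{lem:sym}(c),(d) and \eqref{eq:tags},
$$
\Big|\bfc_d^\top\bfc_{d'}-\frac1{\max(d,d')}\Big|\le\frac{\sqrt{V_dV_{d'}}}{dd'},\qquad|\bfb_u^\top\bfc_{d'}|\le\frac{C\ell}{d^2}+\frac{C\sqrt{\ell V_{d'}}}{dd'},\qquad|\bfb_u^\top\bfb_{u'}|\le\frac{C\sqrt{\ell\ell'}}{dd'} .
$$
The terms of $\E\alpha_u^\pm\alpha_{u'}^\pm$ that contain $\omega_u$ or $\omega_{u'}$ are bounded by $C_{\beta,\kappa}\min(d,d')^{-5/4}$. Since $\E\zeta_u\zeta_{u'}=\beta^2(2/\max(d,d')+1/(dd'))$, we conclude that
$$
|\E\alpha_u^\pm\alpha_{u'}^\pm-\E\zeta_u\zeta_{u'}|\le C_\beta\Big(\frac{\ell+V_d}{d^2}+\frac{\ell'+V_{d'}}{d'^2}\Big)+C_{\beta,\kappa}\big(d^{-5/4}+d'^{-5/4}\big).
$$
An application of Lemma \ref{lem:pot}(a) finishes the proof.
\end{proof}

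\subsection{Middlegame: Proof of Proposition \ref{prop}}

Let $C_*$ be the absolute constant of Lemma \ref{lem:swap}. We first choose $\kappa\ge1$ with $\beta\kappa/2\ge C_*C_\beta$. Then we choose $d_0$ as required by Lemmas \ref{lem:pot}, \ref{lem:inc} and \ref{lem:local}. Since $\kappa_d-\kappa_{d-1}\ge\frac\kappa2d^{-3/2}$,
\begin{equation}\label{eq:pay}
C_*\vep_u\le\beta(\kappa_d-\kappa_{d-1})\Psi_i+\delta_d,\qquad\delta_d:=C_*C_{\beta,\kappa}(\ell d^{-2}+d^{-5/4}).
\end{equation}
For every cell, $\sum_{L<d\le k}\delta_d\le C$.

Let $\sigma_i$ be the maximum of $C_{\beta,\kappa}d^{-1/2}$ over the cells in their first phase at time $i$, and zero if there is none. We claim that for every cell $J$,
\begin{equation}\label{eq:sigma}
\sum_{\tau\le i<\max J}\sigma_i^2\le C .
\end{equation}
If $L\le d_0$, the number of terms is bounded. Otherwise there are at most $2L$ terms, and $|k-i|\le L\le\ell/10$ for each of them. A cell in its first phase at time $i$, with parameters $d',\ell'$, satisfies by \eqref{eq:lip}
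$$
\ell\le\ell'+d'+|k-i|\le11d'+\ell/10 .
$$
Thus $\sigma_i^2\le C/\ell$, which proves \eqref{eq:sigma}.

\emph{Proof of \eqref{eq:up}.} For a cell $J$ let
$$
H_J:=\max_{k'\in J}\log\frac{M_{k'}}{M_{\tau,k'}} .
$$
For each tag $u$ of $J$ we define an adapted process. In the first phase it is
\begin{equation}\label{eq:x1}
x_u(i)=w_J-2r(u)+\beta(\log M_{i,\cdot})[u]+\beta\kappa_{k-i}\Psi_i-\sum_{k-i<d\le k}\delta_d .
\end{equation}
For $i\ge\tau$ it is
\begin{equation}\label{eq:x2}
\begin{split}
x_u(i)={}&w_J-2r(u)+\beta(\log M_{\tau,\cdot})[u]+\frac12\log\E\big[e^{2\beta H_J}\,\big|\,\F_i\big]\\
&-C_1-C_*\sum_{\tau\le i'<\min(i,\max J)}\sigma_{i'}^2 .
\end{split}
\end{equation}
By Lemma \ref{lem:local},
$$
\tfrac12\log\E[e^{2\beta H_J}\,|\,\F_\tau]\le C+C\log\Psi_\tau\le C'+\beta\Psi_\tau .
$$
We may therefore choose $C_1$ so large that, whenever $\tau>0$, the value of \eqref{eq:x2} at $i=\tau$ does not exceed that of \eqref{eq:x1}.

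In the first phase, \eqref{eq:prod}, \eqref{eq:alpha} and \eqref{eq:pay} give
$$
x_u(i+1)-x_u(i)\le\alpha_u^+-C_*\vep_u .
$$
In the final phase,
$$
x_u(i+1)-x_u(i)=\alpha_u'-C_*\sigma_i^2,\qquad\text{where}\quad\E\big[e^{2\alpha_u'}\,\big|\,\F_i\big]=1 .
$$
Afterwards $x_u$ is constant. Write $\zeta(i)$ for the vector $(\zeta_u)$ at time $i$. We use the monotonicity of $F$, then Lemma \ref{lem:swap}(b) to remove the increments of the final phase, and then Lemma \ref{lem:swap}(a). For every deterministic $y$ this gives
$$
\E\big[F(y+x(i+1))\,\big|\,\F_i\big]\le\E\big[F(y+x(i)+\zeta(i))\,\big|\,\F_i\big].
$$
We integrate $y$ against the law of $\sum_{i'>i}\zeta(i')$. It follows that $\E F(x(i)+\sum_{i'\ge i}\zeta(i'))$ is non-increasing in $i$, and hence
\begin{equation}\label{eq:tele}
\E F(x(n))\le\E F\Big(x(0)+\sum_{i\ge0}\zeta(i)\Big).
\end{equation}

On the right, $x_u(0)\le w_J-2r(u)+C$ and $\sum_i\zeta_u(i)=\beta\wt Z_{\min J}$. By \eqref{eq:tags}, this side is at most the right-hand side of \eqref{eq:up}. On the left, \eqref{eq:sigma} and \eqref{eq:chain} give, summing over the tags of $J$,
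$$
\sum_ue^{x_u(n)}\ge c\exp\Big(w_J+\beta\max_{k'\in J}\log M_{\tau,k'}+\beta H_J\Big)\ge c\exp\Big(w_J+\beta\max_{k'\in J}\log M_{k'}\Big).
$$
This proves \eqref{eq:up}.

\emph{Proof of \eqref{eq:low}.} We use only the trivial tags. For $i<\tau$ we put
$$
x_J(i)=w_J+\beta\log M_{i,k}-\beta\kappa_{k-i}\Psi_i+\sum_{k-i<d\le k}\delta_d ,
$$
and for $i\ge\tau$
$$
x_J(i)=w_J+\beta\log M_{\tau,k}-4\beta\log\E\Big[\Big(\frac{M_k}{M_{\tau,k}}\Big)^{-1/4}\,\Big|\,\F_i\Big]+C_1+8\beta C_*\sum_{\tau\le i'<\min(i,k)}\sigma_{i'}^2 .
$$
For large $C_1$, Lemma \ref{lem:local} shows that the change of formula at time $\tau$ can only increase $x_J$. In the first phase the increments are at least $\alpha_J^-+C_*\vep_J$. For $\tau\le i<k$ they equal $\alpha_J'+8\beta C_*\sigma_i^2$, where $\E[e^{-\alpha_J'/(4\beta)}\,|\,\F_i]=1$. The lower bounds in Lemma \ref{lem:swap}(b) and (a) now yield \eqref{eq:tele} with the inequality reversed. Since $x_J(0)\ge w_J-C$ and $x_J(n)\le w_J+\beta\log M_k+C$, we obtain \eqref{eq:low}. \qed

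\subsection{Endgame: Centring, covariance and radii}\label{sec:end}

Applied to a single singleton, Proposition \ref{prop} gives
\begin{equation}\label{eq:centre}
\E\log M_k=\E\wt Z_k+O(1)=-\sum_{L_k<d\le k}\frac1d+O(1)=-\log\frac{k+1}{\ell_k}+O(1).
\end{equation}
So $\log M_k$ and $\wt Z_k$ may both be centred in \eqref{eq:up} and \eqref{eq:low}, at a bounded cost.

For $k\le k'$ we have
$$
\Cov(\wt Z_k,\wt Z_{k'})=\sum_{0\le i<\min(\tau_k,\tau_{k'})}\frac2{k'-i}=2\log\frac{1+k'}{1+\max(k'-k+L_k,L_{k'})}+O(1).
$$
The last denominator is of order $k'-k+\ell_k+\ell_{k'}$. Hence $\frac12(\wt Z_k-\E\wt Z_k)$ satisfies \eqref{eq:cov} with a constant depending only on $d_0$. The choice $d_0=1$ proves the existence claim made after \eqref{eq:cov}. By Lemma \ref{lem:SF}, this vector may be replaced by $(Z_k)$ in any expected free energy, again at a bounded cost.

Finally, realise the directions as $\bfu_i=\bfg_i/|\bfg_i|$, with $(R_i)$ independent of $(\bfg_i)$. By \eqref{eq:vol} and \eqref{eq:M},
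$$
\log\Vol_k(\Delta\X_k)=\frac12\log M_k+\frac12\log\frac{e_k(\B_0)}{k!}+\sum_{i\le k}\big(\log R_i-\log|\bfg_i|\big).
$$
Together with \eqref{eq:centre} for $\beta=1$, this gives \eqref{eq:mean}. The summands on the right are independent and have variance at most $(K+C)/n$. By Doob's inequality,
$$
\E\max_{k\le n}\Big|S_k-\frac12\big(\log M_k-\E\log M_k\big)\Big|\le2\sqrt{K+C} .
$$
Since $F_\beta$ is $1$-Lipschitz for the maximum norm, \eqref{eq:main} follows from Proposition \ref{prop}, applied with $\beta/2$ and the weights $\beta w_J$. \qed

\appendix

\section{A technical lemma}

The following estimate for the final phase uses the notation of Section \ref{sec:proof}.

\begin{lemma}\label{lem:local}
If $d_0$ is large enough in terms of $\beta$, there is $C=C(\beta,d_0)$ such that, for every cell,
$$
\E\big[e^{2\beta H_J}\,\big|\,\F_\tau\big]+\E\Big[\Big(\frac{M_k}{M_{\tau,k}}\Big)^{-1/4}\,\Big|\,\F_\tau\Big]\le C\Psi_\tau^C .
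$$
\end{lemma}

\begin{proof}
We condition on $\F_\tau$ throughout. By \eqref{eq:prod} and Lemma \ref{lem:quad}(b), for $x\ge-1/3$ and $k'\in J$,
\begin{equation}\label{eq:crude}
\E\Big(\frac{M_{k'}}{M_{\tau,k'}}\Big)^x\le\prod_{d=1}^{k'-\tau}e^{C_x/d}\le C_x'(L+|J|)^{C_x}.
\end{equation}
This settles the cases $L\le d_0$ and $\Psi_\tau>\sqrt L$. In the remaining case $J\subset[\tau+L,\tau+1.06L]$, and Lemma \ref{lem:pot}(b) provides numbers $t'$ and $t''$. We write $\nu_i$ for the function $\nu$ of $\B_i$.

\emph{Step 1: large eigenvalues are eliminated.} Let $m=\lceil0.95L\rceil$, and regard $\B=\B_\tau$ as an invertible operator on its range. By \eqref{eq:rec}, $\B_{\tau+m}=\B^{1/2}\bfP\B^{1/2}$, where $\bfP$ projects onto the orthogonal complement of $\B^{1/2}\bfg_{\tau+1},\ldots,\B^{1/2}\bfg_{\tau+m}$. Therefore
$$
\lambda_{\max}(\B_{\tau+m})=\max\Big\{\frac{|z|_2^2}{z^\top\B^{-1}z}\ :\ 0\ne z\in\operatorname{range}\B,\ z\perp\bfg_{\tau+1},\ldots,\bfg_{\tau+m}\Big\}.
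$$
If this exceeds $45/t'$, then the kernel of the Gaussian matrix $\bfG$ with rows $\bfg_{\tau+1}^\top,\ldots,\bfg_{\tau+m}^\top$ meets the set
$$
T=\big\{z\in\operatorname{range}\B\ :\ |z|_2=1,\ z^\top(\bfI+(t'\B)^{-1})z\le46/45\big\}.
$$
We may assume that $T$ is non-empty. By the Cauchy--Schwarz inequality, its Gaussian width $w(T)=\E\max_{z\in T}\bfg^\top z$ satisfies
$$
w(T)^2\le\tfrac{46}{45}\,\nu_\tau(t')\le0.92L .
$$
Gordon's inequality \cite{Gor} states that $\E\min_{z\in T}|\bfG z|_2\ge\sqrt{m-1}-w(T)$ for every non-empty closed set $T$ of unit vectors. The minimum is a $1$-Lipschitz function of $\bfG$. By Gaussian concentration, the event
$$
\Omega=\{\lambda_{\max}(\B_{\tau+m})\le45/t'\}
$$
has probability at least $1-e^{-cL}$ when $d_0$ is large.

\emph{Step 2: the coefficients are flat.} For $k'\in J$ put $\bfc_{i,k'}=\bfc_{k'-i}(\B_i)$ if $\tau\le i<k'$, and $\bfc_{i,k'}=0$ if $i\ge k'$. We claim that, with an absolute constant $C_2$,
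\begin{equation}\label{eq:flat}
|\bfc_{i,k'}|_\infty\le C_2/L\quad\text{for all }k'\in J
\end{equation}
holds on $\Omega$ for every $i\ge\tau$. Let $d=k'-i\ge1$. If $i<\tau+m$, then $d\ge0.05L$ and the claim is immediate. Otherwise $\lambda_{\max}(\B_i)\le45/t'$, since the matrices $\B_i$ decrease. As $\B_\tau-\B_i$ has rank at most $i-\tau$, interlacing gives
$$
\nu_i(t'')\ge1.1L-(i-\tau)\ge d+0.04L>d+1 .
$$
By Lemma \ref{lem:sym}(a), $t:=t_{d+1}(\B_i)\le t''$. The concavity of $\nu_i$ then gives
$$
d+1\ge\nu_i(t)\ge0.04L\,t/t'' .
$$
Hence $\pi_d(j)\le\theta_j(t)\le45t/t'\le Cd/L$, which is \eqref{eq:flat}.

\emph{Step 3: moments.} By \eqref{eq:crude} and H\"older's inequality, the complement of $\Omega$ contributes at most $CL^Ce^{-cL}\le C$ to both expectations. At each time $i$ at which \eqref{eq:flat} fails, we replace all $\bfc_{i,k'}$ by zero. This modification is predictable and changes nothing on $\Omega$. The bound on the negative moment now follows from Lemma \ref{lem:quad}(b), applied $L$ times with $d=\lfloor L/C_2\rfloor$.

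For the positive moment put $\Xi(k')=\sum_{i\ge\tau}\eta_i(\bfc_{i,k'})$. Since $\log(1+x)\le x$, we have $H_J\le\max_J\Xi$ on $\Omega$. Let $u=(k_1,k_2)$ be a tag of level $r\ge1$, and let $h=k_2-k_1$, so that $h\le2^{-r}L$. By Lemma \ref{lem:sym}(d) and \eqref{eq:flat},
$$
\sum_i|\bfc_{i,k_2}-\bfc_{i,k_1}|_2^2\le\frac{C_2}L\sum_{d=1}^{2L}\min\Big(2,\frac{2h}d\Big)\le C\sqrt{\frac hL}\le\frac C{a_r^2} .
$$
For every tag, $\Xi[u]$ is thus a sum of terms $\eta_i(\bfb_i)$ with predictable $\bfb_i$, where $\sum_i|\bfb_i|_2^2\le C$ and $|\bfb_i|_\infty\le CL^{-3/4}$. For large $d_0$, Lemma \ref{lem:quad}(a) gives $\E e^{2\beta\Xi[u]}\le C$. Finally, \eqref{eq:chain} and \eqref{eq:tags} yield $\E e^{2\beta\max_J\Xi}\le C$.
\end{proof}

\section{Quadratic forms and free energies}

\begin{lemma}\label{lem:quad}
Let $\eta(\bfc)=\sum_jc(j)(\gamma_j^2-1)$ with independent standard normal $\gamma_j$.
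\begin{enumerate}
\item[(a)] $\E\eta(\bfc)\eta(\bfc')=2\bfc^\top\bfc'$ and $\|\eta(\bfc)\|_6\le C|\bfc|_2$. If $|\bfc|_\infty\le1/4$, then $\E e^{\eta(\bfc)}\le e^{2|\bfc|_2^2}$.
\item[(b)] Let $\bfc$ be a probability vector with $|\bfc|_\infty\le1/d$ for an integer $d\ge1$, and let $\xi=\log(1+\eta(\bfc))$. Then $\E e^{x\xi}\le\exp(C(x^2+|x|)/d)$ for $x\ge-d/3$. In particular, $\E e^{\sqrt d|\xi|/3}\le C$.
\item[(c)] In the setting of {\rm(b)}, $\|\xi-\eta(\bfc)\|_6\le C/d$ and $\big|\E\xi+|\bfc|_2^2\big|\le Cd^{-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\Var\gamma_1^2=2$ and from
$$
\log\E e^{x(\gamma_1^2-1)}=-x-\tfrac12\log(1-2x)\le2x^2,\qquad|x|\le1/4 .
$$

In (b), the case $0\le x\le1$ is Jensen's inequality. For the other $x$, the function $y\mapsto y^x$ is convex. The vector $\bfc$ is a convex combination of uniform distributions on sets of size $d$. Hence
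$$
\E e^{x\xi}\le\E\Big(\frac{\chi_d^2}d\Big)^x=\frac{\Gamma(d/2+x)}{\Gamma(d/2)(d/2)^x} .
$$
The logarithm of the right-hand side has derivative $O(1/d)$ at $x=0$, and second derivative $O(1/d)$ on $[-d/3,\infty)$.

For (c), write $\eta(\bfc)=e^\xi-1$ and use (b) together with
$$
|e^\xi-1-\xi-\xi^2/2|\le|\xi|^3(1+e^\xi).
$$
This gives the first bound, and $\E\xi=-\frac12\E\xi^2+O(d^{-3/2})=-\frac12\E\eta(\bfc)^2+O(d^{-3/2})$.
\end{proof}

For $y=(y_u)$ we write $\mathsf p_u(y)=e^{y_u-F(y)}$ for the Gibbs weights, and $\langle\cdot\rangle_y$ for the average with respect to them. The next lemma is Chatterjee's quantitative Sudakov--Fernique inequality \cite{Cha2}, stated for free energies.

\begin{lemma}\label{lem:SF}
Let $G,G'$ be centred Gaussian vectors with $\Var(G_u-G_{u'})\le\Var(G'_u-G'_{u'})+a$ for all $u,u'$. Then $\E F_\beta(w+G)\le\E F_\beta(w+G')+\beta a/4$ for all $w$.
\end{lemma}

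\begin{proof}
Take $G,G'$ independent, and put $y(t)=w+\sqrt t\,G+\sqrt{1-t}\,G'$. Gaussian integration by parts gives
$$
\frac{d}{dt}\E F_\beta(y(t))=\frac\beta4\sum_{u,u'}\E\big[\mathsf p_u(\beta y(t))\,\mathsf p_{u'}(\beta y(t))\big]\big(\Var(G_u-G_{u'})-\Var(G'_u-G'_{u'})\big),
$$
which is at most $\beta a/4$.
\end{proof}

The last lemma converts the error of one Lindeberg step into a shift of the individual coordinates.

\begin{lemma}\label{lem:swap}
There is an absolute constant $C_*$ such that the following holds for every $y$ and every random vector $\alpha$ with $\E e^{6|\alpha_u|}\le2$ for all $u$.
\begin{enumerate}
\item[(a)] Let $\zeta$ satisfy the same bound. Suppose that, for some numbers $\vep_u\ge0$ and all $u,u'$,
$$
\|\alpha_u\|_6^3+\|\zeta_u\|_6^3+|\E\alpha_u-\E\zeta_u|\le\vep_u,\qquad|\E\alpha_u\alpha_{u'}-\E\zeta_u\zeta_{u'}|\le\vep_u+\vep_{u'} .
$$
Then $\E F(y+\alpha-C_*\vep)\le\E F(y+\zeta)\le\E F(y+\alpha+C_*\vep)$.
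\item[(b)] Let $\|\alpha_u\|_6\le\sigma$ for all $u$, and let $\alpha$ vanish on a set $U$ of indices. Let $\alpha'$ be an integrable random vector that vanishes outside $U$ and may depend on $\alpha$. If $\E e^{2\alpha'_u}\le1$ on $U$, then
$$
\E F(y+\alpha+\alpha'-C_*\sigma^2\mathbf 1_U)\le\E F(y+\alpha).
$$
If $\E e^{-x\alpha'_u}\le1$ on $U$ for some $x>0$, then
$$
\E F(y+\alpha+\alpha'+2x^{-1}C_*\sigma^2\mathbf 1_U)\ge\E F(y+\alpha).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
We abbreviate $\langle\cdot\rangle=\langle\cdot\rangle_y$.

(a) The function $\varphi(s)=F(y+s\alpha)$ has $\varphi'(0)=\langle\alpha\rangle$ and $\varphi''(0)=\langle\alpha^2\rangle-\langle\alpha\rangle^2$. For $0\le s\le1$, Jensen's inequality gives
$$
|\varphi'''(s)|\le8\langle|\alpha|^3\rangle_{y+s\alpha}\le8\big\langle|\alpha|^3e^{|\alpha|}\big\rangle e^{\langle|\alpha|\rangle}.
$$
By H\"older's inequality, the right-hand side has mean at most $C\langle\vep\rangle$. The same expansion holds for $\zeta$, so that
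$$
|\E F(y+\alpha)-\E F(y+\zeta)|\le C\langle\vep\rangle .
$$
Next, $\mathsf p_u(y+\zeta)\ge\mathsf p_u(y)e^{-|\zeta_u|-\langle|\zeta|\rangle}$, and hence $\E\mathsf p_u(y+\zeta)\ge\mathsf p_u(y)/2$. By convexity of $F$, for $C_*\ge2C$,
$$
\E F(y+\zeta+C_*\vep)\ge\E F(y+\zeta)+\tfrac12C_*\langle\vep\rangle\ge\E F(y+\alpha).
$$
Replacing $y$ by $y-C_*\vep$ gives the first inequality. Exchanging $\alpha$ and $\zeta$ gives the second.

(b) Let $\Theta=1/\langle e^\alpha\rangle$. For $u\in U$ we have $\mathsf p_u(y+\alpha)=\mathsf p_u(y)\Theta$. Since
$$
|\Theta-1|\le\big\langle|\alpha|e^{|\alpha|}\big\rangle e^{\langle|\alpha|\rangle},
$$
H\"older's inequality gives $\Var\Theta\le C\sigma^2$. Also $\E\Theta\ge1/2$. Hence $\|\Theta\|_2\le e^{C_*\sigma^2}\E\Theta$ for large $C_*$. For any vector $z$ supported on $U$,
$$
\sum_{u\in U}\mathsf p_u(y)\,\Theta z_u\le F(y+\alpha+z)-F(y+\alpha)\le\sum_{u\in U}\mathsf p_u(y)\,\Theta\,(e^{z_u}-1).
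$$
The first claim follows from the upper bound, because $\E[\Theta e^{\alpha'_u}]\le\|\Theta\|_2\le e^{C_*\sigma^2}\E\Theta$. For the second, Jensen's inequality and the Cauchy--Schwarz inequality give
$$
-\frac x2\,\frac{\E[\Theta\alpha'_u]}{\E\Theta}\le\log\frac{\E[\Theta e^{-x\alpha'_u/2}]}{\E\Theta}\le C_*\sigma^2,
$$
and the lower bound applies.
\end{proof}

\end{document}
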